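\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}

\begin{document}

\title{On the limit distributions of extremes of unrestricted Oppenheim series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The classical metric theory of Oppenheim series assumes that the functions $\varphi_n$ which define the algorithm are integer valued. We study the extremes of the ratios of digits under Lebesgue measure when the $\varphi_n\geq 1$ are arbitrary real functions of the preceding digits. We prove an Extremal Types Theorem for the largest ratio: up to type, its nondegenerate limit laws are exactly the members of an infinite dimensional convex family, described by one equation and lying between $e^{-2/x}$ and $e^{-1/x}$. When $\varphi_n$ is a fixed function of the last digit, we show that the limit always exists and equals $e^{-c/x}$ with $1\leq c<2$, and that the same constant governs an iterated logarithm law and a trimmed strong law. Finally, every distribution is the limit law of the normalized reciprocal of the smallest ratio for a suitable choice of the $\varphi_n$.
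\end{abstract}

\section{Introduction}

For independent and identically distributed random variables, the \textit{Extremal Types Theorem} leaves three possibilities for a nondegenerate limit of the linearly normalized maximum: the Gumbel, Fr\'echet and Weibull types (see \cite{LLR}). Expansions of real numbers usually lead to the Fr\'echet type $e^{-1/x}$. For continued fractions this was proved by Galambos \cite{G72}, and almost sure counterparts were found by Philipp \cite{Ph} and by Diamond and Vaaler \cite{DV}. Here we determine which laws are produced by the series of Oppenheim \cite{O}.

\medskip\noindent
Let $P$ be the Lebesgue measure on $\Omega=(0,1]$. By a \textit{rule} we mean any sequence of functions $\varphi_n:\{1,2,\dots\}^n\to[1,\infty)$, $n\geq1$. Starting from $X_1=\omega$, put
\begin{equation}\label{alg}
B_n=\Big\lfloor \frac1{X_n}\Big\rfloor,\qquad X_n=\frac{1}{B_n+1}+\gamma_nX_{n+1},\qquad \gamma_n=\frac{\varphi_n}{B_n(B_n+1)},
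\end{equation}
where $\varphi_n$ stands for $\varphi_n(B_1,\dots,B_n)$. Then $0<X_{n+1}\leq 1/\varphi_n$, so the condition $\varphi_n\geq1$ keeps the algorithm in $(0,1]$. Since $\gamma_nX_{n+1}\leq X_n/2$, we get the expansion
\begin{equation}\label{series}
\omega=\sum_{n\geq1}\frac{\gamma_1\cdots\gamma_{n-1}}{B_n+1}.
\end{equation}
The rules $\varphi_n=1$, $\varphi_n=B_n$ and $\varphi_n=B_n(B_n+1)$ give the series of L\"uroth, Engel and Sylvester. We are concerned with
$$R_n=\frac{B_{n+1}}{\varphi_n},\qquad M_n=\max_{1\leq k\leq n}R_k,\qquad Z_n=\min_{1\leq k\leq n}R_k .$$

\medskip\noindent
In Oppenheim's algorithm $\gamma_n$ may be a rational number depending on all the preceding digits. The metric theory, founded by Galambos \cite{G70,G76}, deals with \textit{restricted} series, in which $\varphi_n$ is an integer depending only on $n$ and $B_n$ (see also \cite{ST} for both definitions). In that case the digits form a Markov chain, the variables $\lfloor R_n\rfloor$ are independent and identically distributed, and $P(M_n\leq nx)\to e^{-1/x}$. Giuliano \cite{Gi} and Giuliano and Hadjikyriakou \cite{GH24,GH25} studied sums, extremes and trimmed sums in a probabilistic model which generalizes the transition probabilities of this chain. In particular, \cite{GH24} obtains the Fr\'echet limit and takes up the problem of an Extremal Types Theorem when the dependence structure is unknown; this is our starting point. Real values $\varphi_n\geq1$ are formally allowed in \cite{GH24}. However, in the case which corresponds to \eqref{alg}, the transition probabilities are $\varphi_n/(b(b+1))$, $b\geq\varphi_n$, and their sum is $\varphi_n/\lceil\varphi_n\rceil$. So the model describes the algorithm only when $\varphi_n$ is an integer. We know of no earlier limit theorem for the extremes of general unrestricted series.

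\medskip\noindent
It turns out that without integrality the answer is different. We call a rule \textit{homogeneous} if $\varphi_n=\varphi(B_n)$ for a single function $\varphi$, and \textit{digit-free} if each $\varphi_n$ is a constant. We prove the following.
\begin{enumerate}
\item[(I)] For every homogeneous rule, with no condition of growth or regularity on $\varphi\geq 1$, there is a constant $c\in[1,2)$ such that $P(M_n\leq nx)\to e^{-c/x}$ for $x>0$ and, almost surely,
$$\liminf_{n\to\infty}\frac{M_n\log\log n}{n}=\lim_{n\to\infty}\frac{R_1+\dots+R_n-M_n}{n\log n}=c .$$
Every $c\in[1,2)$ occurs.
\item[(II)] For digit-free rules, the nondegenerate limit laws of $a_n(M_n-b_n)$, $a_n>0$, are exactly the types of
\begin{equation}\label{free}
G(x)=\exp\Big(-\int_x^\infty\frac{1+E[\min(1,Tv)]}{v^2}\,dv\Big),\qquad x>0,
\end{equation}
where $T$ is any random variable with values in $[0,\infty]$.
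\item[(III)] For arbitrary rules, they are exactly the types of the absolutely continuous laws $G$ on $(0,\infty)$ which satisfy
\begin{equation}\label{main}
x^2G'(x)=G(x)+E\big[\min(1,Tx)\,I_{\{W\leq x\}}\big]\qquad\text{for a.e. }x>0
\end{equation}
for some pair $(W,T)$, where $W$ has law $G$ and $T$ has values in $[0,\infty]$. The conditional law of $T$ given $W$ can be prescribed freely, and it determines $G$.
\end{enumerate}
All the laws in (II) and (III) are attained with rational $\varphi_n$. For instance, $\varphi_n=2n/(n+1)$ gives the limit $xe^{-1-1/x}$ on $(0,1]$ and $e^{-2/x}$ on $[1,\infty)$, although both $\varphi_n\equiv1$ and $\varphi_n\equiv2$ give $e^{-1/x}$.

\medskip\noindent
Two of our tools are adapted from other settings. The idea of following the lengths of incomplete cylinders comes from the work of Parry \cite{Pa} and Hofbauer \cite{H} on maps of the interval. The comparison of a number of exceedances with a sum of conditional probabilities is in the spirit of Freedman \cite{F}. For extreme value laws along prescribed sequences of expanding maps, obtained through mixing conditions, see \cite{FFV}. We assume no mixing, and a rule is free to react to the current maximum. This is in fact how the laws in (III) are realized.

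\medskip\noindent
Sections 2 and 3 contain the conditional law of the remainders and some estimates which are uniform over all rules. Statement (I) is proved in Section 4 (Theorem \ref{hom}), together with a criterion for the classical limit. Statements (II) and (III) are proved in Section 5 (Theorem \ref{types} and Proposition \ref{param}). Section 6 deals with $Z_n$.

\medskip\noindent
We write $x\wedge y=\min\{x,y\}$, $E[X;A]=E[XI_A]$ and $\F_n=\sigma(B_1,\dots,B_n)$, with $\F_0$ trivial. We set $M_0=M_{-1}=0$, and $\Rightarrow$ denotes convergence in distribution. Note that $R_n$ and $M_n$ are $\F_{n+1}$-measurable.

\section{Preliminaries}

Let $L$ be the L\"uroth map, that is, $L(x)=b(b+1)x-b$ on the cell $J_b=(\frac1{b+1},\frac1b]$. Put $U_n=L(X_n)=\varphi_nX_{n+1}$. Then
\begin{equation}\label{RU}
\frac1{U_n}-1<R_n\leq\frac1{U_n}.
\end{equation}
For $s\geq1$ and $m=\lfloor s\rfloor$ define
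$$\tau(s)=L\Big(\frac1s\Big)=\frac{m(m+1-s)}{s}\in(0,1],\qquad \kappa(s)=\frac sm-1=\frac{s(1-\tau(s))}{m(m+1)}\in\Big[0,\frac1m\Big),$$
$$\rho_s(u)=1+\frac{s}{m(m+1)}\big(I_{\{u\leq\tau(s)\}}-\tau(s)\big),\qquad 0<u\leq1 .$$
The dependence on the past is carried by the $\F_n$-measurable variables $\Phi_n\geq\varphi_n$ given by
$$\Phi_0=1,\qquad \Phi_n=\begin{cases}\varphi_n/\tau(\Phi_{n-1})&\text{if }B_n=\lfloor\Phi_{n-1}\rfloor,\\ \varphi_n&\text{otherwise.}\end{cases}$$
If $s$ is an integer, then $\tau(s)=1$ and $\kappa(s)=0$. Hence $\Phi_n=\varphi_n$ for integer valued rules.

\begin{lemma}\label{cyl}
Let $n\geq1$, $s=\Phi_{n-1}$ and $m=\lfloor s\rfloor$. For every rule, conditionally on $\F_{n-1}$:
\begin{enumerate}[(i)]
\item $X_n$ is uniform on $(0,1/s]$;
\item $B_n$ equals $b>m$ with probability $\frac{s}{b(b+1)}$, and equals $m$ with probability $1-\frac{s}{m+1}\leq\frac12$;
\item $U_n$ has density $\rho_s$, and $\rho_s\leq1+\kappa(s)<2$;
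\item $\Phi_n/\varphi_n$ has mean $1+\kappa(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Point (i) is true for $n=1$; assume it for some $n$. The interval $(0,1/s]$ consists of the cells $J_b$, $b>m$, and of the piece $(\frac1{m+1},\frac1s]$, whose conditional probability is $1-\frac s{m+1}=\frac{s\tau(s)}{m(m+1)}$. This gives (ii) and (iv). The map $L$ sends each of these cells affinely onto $(0,1]$, and the last piece onto $(0,\tau(s)]$. This gives (iii), and shows that $U_n$ is uniform on $(0,\varphi_n/\Phi_n]$ given $\F_n$. Since $X_{n+1}=U_n/\varphi_n$, point (i) holds for $n+1$.
\end{proof}

\noindent
For a homogeneous rule, Lemma \ref{cyl}(ii) shows that $(\Phi_n)$ is a time-homogeneous Markov chain on the countable set of states which can be reached from $1$. Its averages have deterministic limits, whatever $\varphi$ may be.

\begin{lemma}\label{erg}
For a homogeneous rule, the chain $(\Phi_n)$ has at most one stationary distribution. Call it $\pi$, and put $\pi=0$ if there is none. If $\psi$ is bounded and $\psi(s)\to0$ as $s\to\infty$, then
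$$\frac1n\sum_{k=0}^{n-1}\psi(\Phi_k)\to\sum_s\pi(s)\psi(s)\qquad\text{a.s.}$$
\end{lemma}

\begin{proof}
Suppose that some state $s_0$ is positive recurrent. Its class $C$ is closed, so it contains $\varphi(b)$ for every $b>\lfloor s_0\rfloor$. From any state $s$, the chain enters $C$ in one step with probability at least
$$\frac{s}{\max\{\lfloor s\rfloor,\lfloor s_0\rfloor\}+1}\geq\frac1{s_0+1}.$$
Thus $C$ is the only recurrent class and it is reached almost surely. The ergodic theorem for Markov chains applies.

Suppose now that no state is positive recurrent. Then $\pi=0$, and almost surely each state is visited with frequency zero. Fix an integer $K$. From every $s\leq K$ the chain moves to $\varphi(K+1)$ with probability at least $1/((K+1)(K+2))$. By the strong law for bounded martingale differences, $[1,K]$ is also visited with frequency zero. Letting $K\to\infty$ completes the proof.
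\end{proof}

\section{Some estimates for the exceedances}

In this section the rule is arbitrary and the constants implied by $O(\cdot)$ are absolute. For $r\geq1$ put
$$\kappa_k=\kappa(\Phi_{k-1}),\quad \tau_k=\tau(\Phi_{k-1}),\quad p_k(r)=\frac1r+\kappa_k\Big(\frac1r\wedge\tau_k\Big),\quad A_n(r)=\sum_{k=1}^np_k(r).$$
The variable $p_k(r)$ is $\F_{k-1}$-measurable and lies in $[1/r,2/r]$.

\begin{theorem}\label{est}
Let $r\geq1$ and $k\geq1$.
\begin{enumerate}[(i)]
\item $P(R_k>r\mid\F_{k-1})\leq2/r$ and $P(R_k>r\mid\F_{k-1})=p_k(r)+O(r^{-2})$.
\item For $1\leq j<k$ we have $P(R_j>r,\,R_k>r\mid\F_{j-1})\leq4/r^2$.
\item $P(M_{k-1}\leq r)-P(M_k\leq r)=E[p_k(r);\,M_k\leq r]+O(r^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{RU}, $\{U_k\leq\frac1{r+1}\}\subset\{R_k>r\}\subset\{U_k<\frac1r\}$. Lemma \ref{cyl}(iii) gives the first claim. It also shows that, with $\varepsilon=1/r$, $s=\Phi_{k-1}$ and $m=\lfloor s\rfloor$, the conditional probability is within $2\varepsilon^2$ of
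$$\int_0^\varepsilon\rho_s(u)\,du=\varepsilon+\frac{s\,(\varepsilon\wedge\tau_k-\varepsilon\tau_k)}{m(m+1)}=p_k(r)-\frac{s\,\tau_k(\varepsilon-\tau_k)^+}{m(m+1)}.$$
The last fraction is at most $\varepsilon^2$.

(ii) If $k\geq j+2$, then $R_j$ is $\F_{k-1}$-measurable and we apply (i) twice. Let $k=j+1$. The event $R_j>r$ means that $X_{j+1}$ lies in one of the cells $J_b$ with $b>r\varphi_j$, and these have total length at most $1/(r\varphi_j)$. The event $R_{j+1}>r$ forces $L(X_{j+1})<1/r$, which selects a proportion $1/r$ of each cell. By Lemma \ref{cyl}(i),
$$P(R_j>r,\,R_{j+1}>r\mid\F_j)\leq\frac{\Phi_j}{\varphi_jr^2},$$
and we conclude by Lemma \ref{cyl}(iv).

(iii) The left hand side is $P(M_{k-1}\leq r<R_k)$. By (ii) this is $P(M_{k-2}\leq r<R_k)+O(r^{-2})$. Since $M_{k-2}$ is $\F_{k-1}$-measurable, (i) turns it into $E[p_k(r);M_{k-2}\leq r]+O(r^{-2})$. Replacing $M_{k-2}$ by $M_k$ costs at most $(2/r)(4/r)$.
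\end{proof}

\begin{theorem}\label{expo}
Let $r\geq1$, $0\leq l<n$ and $0\leq v\leq1$. For $l<k\leq n$ let $\chi_k\in\{0,1\}$ be $\F_{k-1}$-measurable, and put
$$N=\sum_{k=l+1}^n\chi_kI_{\{R_k>r\}},\qquad A=\sum_{k=l+1}^n\chi_kp_k(r).$$
Then, with $0^0=1$,
$$E\big[v^Ne^{(1-v)A}\mid\F_l\big]=1+O\big(nr^{-2}e^{2n/r}\big).$$
\end{theorem}

\begin{proof}
Let $N^{(k)}$ and $A^{(k)}$ be the partial sums up to $k$, equal to zero for $k\leq l$. Put $V_k=v^{N^{(k)}}e^{(1-v)A^{(k)}}$, $I_k=I_{\{R_k>r\}}$ and $p_k=p_k(r)$. We have
\begin{align*}
V_k-V_{k-1}&=\chi_kV_{k-1}\big\{(1-(1-v)I_k)e^{(1-v)p_k}-1\big\}\\
&=\chi_k\,v^{N^{(k-1)}}e^{(1-v)A^{(k-1)}}\big\{(1-v)(p_k-I_k)+O(r^{-2}+I_k/r)\big\}.
\end{align*}
Replace $N^{(k-1)}$ by $N^{(k-2)}$ in the main term. This changes nothing if $k=l+1$, and otherwise the error is at most $e^{2n/r}I_{k-1}(p_k+I_k)$. The factor in front of $p_k-I_k$ is now $\F_{k-1}$-measurable. By Theorem \ref{est}(i) and (ii), $E[V_k-V_{k-1}\mid\F_l]=O(r^{-2}e^{2n/r})$, and it remains to sum over $k$.
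\end{proof}

\noindent
The case $l=0$, $v=0$, $\chi_k\equiv1$ reads
\begin{equation}\label{expM}
E\big[e^{A_n(r)};\,M_n\leq r\big]=1+O\big(nr^{-2}e^{2n/r}\big).
\end{equation}

\begin{corollary}\label{bounds}
For fixed $x>0$ and $j\geq1$, as $n\to\infty$ and uniformly over all rules,
$$e^{-2/x}-o(1)\leq P(M_n\leq nx)\leq e^{-1/x}+o(1),\qquad P(M_{n+j}\neq M_n)\to0 .$$
\end{corollary}

\begin{proof}
The first claim follows from \eqref{expM}, because $1/x\leq A_n(nx)\leq2/x$. For the second, note that $P(M_{n+j}\neq M_n)\leq P(M_n\leq nx)+2j/(nx)$ and take $x$ small.
\end{proof}

\section{The asymptotic behaviour of the largest ratio}

\begin{theorem}\label{hom}
Consider a homogeneous rule, given by any $\varphi:\{1,2,\dots\}\to[1,\infty)$. Let $\pi$ be as in Lemma \ref{erg} and
$$c=1+\sum_s\pi(s)\kappa(s)\in[1,2).$$
\begin{enumerate}[(i)]
\item For $x>0$, the number of $k\leq n$ with $R_k>nx$ converges in distribution to a Poisson law of mean $c/x$. In particular $P(M_n\leq nx)\to e^{-c/x}$.
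\item Almost surely, $\liminf_n M_n(\log\log n)/n=c$.
\item Almost surely, $(R_1+\dots+R_n-M_n)/(n\log n)\to c$. Without the term $M_n$, the convergence holds in probability.
\item Almost surely, the empirical distribution of $U_1,\dots,U_n$ converges weakly to the law with density $1+\sum_s\pi(s)(\rho_s-1)$.
\end{enumerate}
Every value $c\in[1,2)$ is attained by some $\varphi$.
\end{theorem}

\begin{proof}
The quantity
$$\frac rnA_n(r)=1+\frac1n\sum_{k=1}^n\kappa_k(1\wedge r\tau_k)$$
is nondecreasing in $r$. Apply Lemma \ref{erg} to $\kappa$, and to $\kappa\,(1\wedge K\tau)$ for each integer $K$. Letting $K\to\infty$ we find that, almost surely,
\begin{equation}\label{Alim}
A_n(r)\sim\frac{cn}{r}\qquad\text{as } n\to\infty\text{ and }r\to\infty .
\end{equation}

(i) The variables $A_n(nx)$ are bounded and tend to $c/x$. By Theorem \ref{expo}, the generating function of the number of exceedances tends to $e^{-(1-v)c/x}$.

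(ii) Fix $\beta>1$. Take first $n_j=\lfloor\beta^j\rfloor$ and $r_j=cn_j/(\beta^2\log\log n_j)$. By \eqref{expM},
$$P\big(M_{n_j}\leq r_j,\ A_{n_j}(r_j)\geq\beta\log\log n_j\big)\leq(1+o(1))(\log n_j)^{-\beta},$$
which is summable. In view of \eqref{Alim}, almost surely $M_{n_j}>r_j$ for all large $j$. As $M_n$ is nondecreasing, the lower limit is at least $c/\beta^3$.

Next take $n_j=j^{2j}$, $l_j=n_{j-1}+1$, $r_j=\beta^2cn_j/\log\log n_j$ and $\alpha_j=\beta^{-1}\log\log n_j$. Apply Theorem \ref{expo} on $(l_j,n_j]$ with $v=0$, and with $\chi_k$ the indicator of $\{A_k(r_j)\leq\alpha_j\}$. Then $A\leq\alpha_j$. So the event $E_j=\{N=0\}$, which belongs to $\F_{l_{j+1}}$, satisfies
$$P(E_j\mid\F_{l_j})\geq\tfrac12e^{-\alpha_j}=\tfrac12(2j\log j)^{-1/\beta}$$
for large $j$. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $E_j$ occur. By \eqref{Alim}, all the $\chi_k$ of the $j$-th block equal $1$ when $j$ is large. Finally $P(M_{l_j}>r_j)\leq2l_j/r_j=O(j^{-2}\log j)$ is summable. Hence $M_{n_j}\leq r_j$ infinitely often, and the lower limit is at most $\beta^2c$. Now let $\beta\downarrow1$.

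(iii) We use the truncation method of \cite{DV}. Put $t_n=n(\log n)^{3/4}$ and $\Sigma_n=\sum_{k\leq n}R_k\wedge t_n$. By Theorem \ref{est}(ii), the probability that two of the $R_k$ with $k\leq2^{j+1}$ exceed $t_{2^j}$ is $O(j^{-3/2})$. Therefore, almost surely and for all large $n$,
$$R_1+\dots+R_n-M_n=\Sigma_n-M_n\wedge t_n=\Sigma_n+o(n\log n).$$
By Theorem \ref{est}(i) and \eqref{Alim}, splitting the integral at $r=\log n$,
$$\Sigma_n':=\sum_{k\leq n}E[R_k\wedge t_n\mid\F_{k-1}]=\int_1^{t_n}A_n(r)\,dr+O(n)\sim cn\log n\qquad\text{a.s.}$$
The summands of $\Sigma_n-\Sigma_n'$ have second moment at most $4t_n$, and they are orthogonal when their indices differ by at least $2$. Hence
$$P(|\Sigma_n-\Sigma_n'|>\varepsilon n\log n)\leq12\,\varepsilon^{-2}(\log n)^{-5/4}.$$
Thus $\Sigma_n\sim cn\log n$ almost surely along $n=\lfloor\beta^j\rfloor$, for each $\beta>1$. Since $\Sigma_n$ is nondecreasing, the same holds along all integers. The last claim follows from (i).

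(iv) Let $\psi$ be Lipschitz and $\eta_k=\psi(U_k)-\int_0^1\psi\rho_{\Phi_{k-1}}$, so that $E[\eta_k\mid\F_{k-1}]=0$. Expanding $X_{k+1}$ by $j$ steps of \eqref{alg} approximates $U_k$ within $2^{-j}$ by an $\F_{k+j}$-measurable variable. Hence $E[\eta_k\eta_{k+j+1}]=O(2^{-j})$ and $E(\eta_1+\dots+\eta_n)^2=O(n)$. Chebyshev's inequality along the squares and the boundedness of $\eta_k$ give $(\eta_1+\dots+\eta_n)/n\to0$ almost surely. Now apply Lemma \ref{erg} to $s\mapsto\int_0^1\psi(\rho_s-1)$, which is $O(1/s)$, and let $\psi$ run over a countable dense set.

It remains to find the range of $c$. The L\"uroth rule has $c=1$. For $1<\beta<2$ let $\varphi(b)=\beta$ for $b\geq2$, and $\varphi(1)=K\tau(\beta)$, where $K\geq2$ is an integer so large that $\varphi(1)\geq1$. From $\beta$ the chain moves to $K$ with probability $1-\beta/2$ and otherwise stays at $\beta$. From $K$ it moves to $\beta$. So $\pi(\beta)=2/(4-\beta)$ and $c=(2+\beta)/(4-\beta)$, which ranges over $(1,2)$.
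\end{proof}

\begin{remark}
Let $\varphi\equiv3/2$. The recurrent states are $\frac32,\frac92,\frac{27}8,\frac{27}{10},\frac{27}4$. Each leads to the next one, and the last to itself, with probabilities $\frac14,\frac1{10},\frac5{32},\frac1{10},\frac1{28}$; all other transitions lead to $\frac32$. This gives $c=62730/44213=1.4188\dots$ The digits are not a Markov chain: a digit $4$ can be followed by $1$ if it was produced from the state $\frac32$, but not if it was produced from $\frac92$.
\end{remark}

\noindent
For arbitrary rules we can say exactly when the classical limit survives.

\begin{corollary}\label{crit}
For any rule, $P(M_n\leq nx)\to e^{-1/x}$ for all $x>0$ if and only if
$$K_n:=\frac1n\sum_{k=1}^n\kappa_k(1\wedge n\tau_k)\to0\quad\text{in probability.}$$
This holds in particular if the rule is integer valued, or if $\varphi_n\to\infty$ in probability.
\end{corollary}

\begin{proof}
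The difference $A_n(nx)-1/x$ lies between $K_n$ and $K_n/x$, so sufficiency follows from \eqref{expM}. Conversely, if the limit is $e^{-1/x}$, then \eqref{expM} gives $E[e^{A_n(nx)}-e^{1/x};M_n\leq nx]\to0$. Hence $E[K_n;M_n\leq nx]\to0$. Since $K_n\leq1$, we get $\limsup E K_n\leq2/x$ for every $x$. For the last claim, $\kappa_k=0$ in the first case, and $\kappa_{k+1}\leq1/\lfloor\varphi_k\rfloor$ always.
\end{proof}

\begin{remark}\label{near2}
Suppose that $\varphi_k=2/(1+\varepsilon_k)$ for large $k$, where $0<\varepsilon_k\leq C/k$. Then $\tau(\varphi_k)=\varepsilon_k$ and $\kappa(\varphi_k)=1-O(1/k)$. By Lemma \ref{cyl}(ii),
\begin{equation}\label{rec}
P(\Phi_{k+1}\neq\varphi_{k+1})\leq\tfrac12P(\Phi_k\neq\varphi_k)+C/k ,
\end{equation}
so $P(\Phi_k\neq\varphi_k)\to0$. For $\varepsilon_k=1/k$ it follows that $A_n(nx)\to\frac1x+\int_0^1(\frac1x\wedge\frac1t)\,dt$ in probability. By \eqref{expM}, this proves the example given in the Introduction.
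\end{remark}

\section{Extremal types theorem for unrestricted Oppenheim series}

Denote by $\G$ the class of absolutely continuous laws $G$ on $(0,\infty)$ which satisfy \eqref{main} for some pair $(W,T)$, with $W$ of law $G$ and $T\in[0,\infty]$. Denote by $\G_0$ the subclass for which $T$ can be taken independent of $W$. In that case \eqref{main} is a linear differential equation, and so $\G_0$ consists of the laws \eqref{free}. We begin by showing that there are no limits outside these classes.

\begin{proposition}\label{nec}
Suppose that, for some rule, $a_n(M_n-b_n)$ has a nondegenerate limit law, with $a_n>0$. Then this law has the type of a member of $\G$, and of a member of $\G_0$ if the rule is digit-free.
\end{proposition}

\begin{proof}
We first simplify the normalization. By Corollary \ref{bounds}, the sequence $M_n/n$ is tight, and each of its limit points $H$ satisfies $e^{-2/x}\leq H(x)\leq e^{-1/x}$ for $x>0$. Thus $H$ is nondegenerate, has left endpoint $0$, and has no atom there. Put $\sigma_n=1/a_n$. By the convergence of types theorem \cite[Theorem 1.2.3]{LLR}, along a subsequence on which $M_n/n\Rightarrow H$ we have $\sigma_n/n\to\alpha'>0$ and $b_n/n\to\beta'$, and the given limit is $H(\alpha'x+\beta')$. Its left endpoint $-\beta'/\alpha'$ does not depend on the subsequence, and after a translation we may assume that it is $0$. It follows that $\sigma_n/n$ is bounded away from $0$ and $\infty$, that $b_n/\sigma_n\to0$, and that
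$$W_n:=M_n/\sigma_n\Rightarrow W,\qquad 0<W<\infty .$$
Since $P(M_n>nx)\leq2/x$, the variables $\sqrt{W_n}$ are uniformly integrable. So we may replace $\sigma_n$ by the equivalent nondecreasing sequence $(E\sqrt{M_n}/E\sqrt W)^2$. By Corollary \ref{bounds} we also have $M_{n-1}/\sigma_n\Rightarrow W$. Therefore $\Delta_k=\log(\sigma_k/\sigma_{k-1})$ satisfies
$$\Delta_k\geq0,\qquad\Delta_k\to0,\qquad\sum_{k=2}^n\Delta_k=\log n+O(1).$$

On an enlarged space, let $T_k$ equal $\sigma_k\tau_k$ with conditional probability $\kappa_k$ given $\omega$, and $0$ otherwise. For a smooth $\psi$ with compact support in $(0,\infty)$ put
$$\Psi(w)=\int_0^w\psi(x)\,dx,\qquad \Gamma(w,t)=\int_w^\infty\frac{\psi(x)}x\,\big(1+(1\wedge tx)\big)\,dx .$$
The function $\Gamma$ is continuous on $[0,\infty]^2$. By Theorem \ref{est}(iii),
\begin{align*}
E\Psi(W_k)-E\Psi\Big(\frac{M_{k-1}}{\sigma_k}\Big)&=\int_0^\infty\psi(x)\big\{P(M_{k-1}\leq\sigma_kx)-P(M_k\leq\sigma_kx)\big\}dx\\
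&=\sigma_k^{-1}E\,\Gamma(W_k,T_k)+O(k^{-2}).
\end{align*}
On the other hand $M_{k-1}/\sigma_k=e^{-\Delta_k}W_{k-1}$, so Taylor's formula gives
$$E\Psi\Big(\frac{M_{k-1}}{\sigma_k}\Big)-E\Psi(W_{k-1})=-\Delta_k\big(E[W\psi(W)]+o(1)\big).$$
Add the two relations and sum over $k$. As $\Psi$ is bounded,
\begin{equation}\label{bal}
\frac1{\log n}\sum_{k=1}^n\sigma_k^{-1}E\,\Gamma(W_k,T_k)\to E[W\psi(W)].
\end{equation}
Choose a subsequence along which $(\log n)^{-1}\sum_{k\leq n}\sigma_k^{-1}\to1/\alpha\in(0,\infty)$, and along which the average of the laws of $(W_k,T_k)$, $k\leq n$, with weights $\sigma_k^{-1}$ converges on the compact space $[0,\infty]^2$. The first marginal of the limit is the law of $W$, so we may call the limit pair $(W,T)$. By \eqref{bal}, for every $\psi$,
$$\alpha\,E[W\psi(W)]=\int_0^\infty\frac{\psi(x)}x\,E\big[1+(1\wedge Tx);\,W\leq x\big]\,dx .$$
Thus $W$ has density $(\alpha x^2)^{-1}E[1+(1\wedge Tx);W\leq x]$, and $(\alpha W,T/\alpha)$ satisfies \eqref{main}.

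Let now the rule be digit-free. Then $(\Phi_k)$ is an inhomogeneous Markov chain with respect to $(\F_k)$. At time $k$ it moves to the constant $\varphi_k$ with probability at least $1/2$, whatever its state. So the conditional law of $\Phi_{k-1}$ given $\F_{k-j-1}$ is within $2^{-j}$ of its unconditional law in total variation. For fixed $j$, with probability tending to $1$, $M_k$ equals the $\F_{k-j-1}$-measurable variable $M_{k-j-2}$. Hence the total variation distance between the law of $(W_k,T_k)$ and the product of its marginals tends to $0$. Since $W_k\Rightarrow W$, the limit $(W,T)$ has independent components.
\end{proof}

\medskip\noindent
For the converse it is convenient to work with reciprocals. Let $\mu=\mu_t(y,v)$ be a measurable function of $t\in(0,1]$ and $y,v>0$, with values in $[1,2]$. A jointly measurable family $(g_t)_{0<t\leq1}$ of probability densities on $(0,\infty)$ will be called a \textit{$\mu$-flow} if $g_t\leq2t$, $\int_z^\infty g_t\leq e^{-tz}$ and
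\begin{equation}\label{flow}
\int_z^\infty(g_s-g_t)(y)\,dy=\int_s^t\int_z^\infty g_u(y)\int_0^z\mu_u(y,v)\,dv\,dy\,du
\end{equation}
for all $z>0$ and $0<s<t\leq1$. This is the forward equation of a process which jumps from $y$ down to $v<y$ at rate $\mu_t(y,v)\,dv$. No initial value is prescribed and no continuity of $\mu$ is assumed. Nevertheless, flows are stable.

\begin{lemma}\label{stab}
Let $(g_t)$ be a $\mu$-flow and $(f_t)$ a $\lambda$-flow. Assume that, for $0<t\leq1$,
$$\int_0^\infty f_t(y)\int_0^y|\mu_t(y,v)-\lambda_t(y,v)|\,dv\,dy\leq\frac\delta t .$$
Then $\|g_1-f_1\|_{L^1}\leq4\sqrt\delta$.
\end{lemma}

\begin{proof}
Define
$$(Q^\mu_tg)(z)=\int_z^\infty\mu_t(y,z)g(y)\,dy-g(z)\int_0^z\mu_t(z,v)\,dv .$$
We have $\|Q^\mu_tg_t\|_{L^1}\leq4\int yg_t(y)\,dy\leq4/t$. By Fubini's theorem,
$$\int_z^\infty Q_t^\mu g_t=-\int_z^\infty g_t(y)\int_0^z\mu_t(y,v)\,dv\,dy,$$
so \eqref{flow} says that $g_t-g_s=\int_s^tQ_u^\mu g_u\,du$ almost everywhere. The same applies to $(f_t)$. Hence $d_t=g_t-f_t$ has a version which is locally absolutely continuous in $t$ for almost every $z$. The norm $D(t)=\|d_t\|_{L^1}$ is then locally absolutely continuous, and for almost every $t$
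$$D'(t)=\int\operatorname{sgn}(d_t)\big\{Q_t^\mu d_t+(Q_t^\mu-Q_t^\lambda)f_t\big\}\leq\int\operatorname{sgn}(d_t)\,Q_t^\mu d_t+\frac{2\delta}t .$$
Using Fubini's theorem, and then $\mu_t=1+(\mu_t-1)$ with $\mu_t-1\geq0$, we get
\begin{align*}
\int\operatorname{sgn}(d_t)\,Q_t^\mu d_t&\leq-\int_0^\infty\Big\{\int_z^\infty\mu_t(y,z)|d_t(y)|\,dy-\Big|\int_z^\infty\mu_t(y,z)d_t(y)\,dy\Big|\Big\}dz\\
&\leq-\int_0^\infty\Big\{\int_z^\infty|d_t|-\Big|\int_z^\infty d_t\Big|\Big\}dz .
\end{align*}
The last expression in braces is nonnegative. Since $\int_0^\infty d_t=0$ and $|d_t|\leq2t$, it is also at least $D(t)-2\int_0^z|d_t|\geq D(t)-4tz$. Integrating $(D(t)-4tz)^+$ in $z$ gives
$$tD'(t)\leq2\delta-\frac{D(t)^2}8 .$$
Suppose that $D(1)>4\sqrt\delta$. Going backwards in time, $D$ stays at or above $D(1)$, so $tD'(t)\leq-\eta$ almost everywhere on $(0,1]$ for some $\eta>0$. Then $D(t)\geq\eta\log(1/t)$, which contradicts $D\leq2$.
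\end{proof}

\noindent
Fix $G\in\G$ and a pair $(W,T)$ as in \eqref{main}. Let $f$ be the density of $Y=1/W$, and put
$$S(z)=P(Y>z),\qquad\lambda(y,v)=1+P(T>v\mid Y=y).$$
Equation \eqref{main} takes the form
\begin{equation}\label{mainY}
zf(z)=E[z+(z\wedge T);\,Y>z]=\int_z^\infty f(y)\int_0^z\lambda(y,v)\,dv\,dy .
\end{equation}
In particular $S\leq f\leq2S$, whence $f\leq2$ and $S(z)\leq e^{-z}$. Inserting \eqref{mainY} in the identity $S(sz)-S(tz)=\int_s^tzf(uz)\,du$, we see that
\begin{equation}\label{target}
f_t(y)=tf(ty)\quad\text{is a flow for}\quad\lambda_t(y,v)=\lambda(ty,tv).
\end{equation}

We now imitate $\lambda$ by a rule. A \textit{policy} is a periodic sequence $\theta=(\theta_i)$ of bounded continuous functions from $[0,\infty)$ to $[0,\infty)$. If $\ell$ is its period, put
$$\lambda^\theta(y,v)=1+\frac1\ell\sum_{i=1}^\ell I_{\{\theta_i(y)>v\}},\qquad \delta(\theta)=\int_0^\infty f(y)\int_0^y|\lambda^\theta(y,v)-\lambda(y,v)|\,dv\,dy .$$

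\begin{lemma}\label{pol}
There are policies with $\delta(\theta)$ arbitrarily small. If $T$ and $W$ are independent, the functions $\theta_i$ can be taken constant.
\end{lemma}

\begin{proof}
For $1\leq i\leq\ell$, let $q_i(y)$ be the length of $\{v\in(0,\ell):\lambda(y,v)\geq1+i/\ell\}$. Since $\lambda$ is nonincreasing in $v$, we have $|\lambda^q(y,v)-\lambda(y,v)|\leq1/\ell$ for almost every $v<\ell$. Hence
$$\delta(q)\leq EY/\ell+E(Y-\ell)^+\leq1/\ell+e^{-\ell}.$$
In the independent case the $q_i$ are constant. In general, approximate them in $L^1(f(y)dy)$ by bounded continuous nonnegative functions, and use $\int_0^\infty|I_{\{a>v\}}-I_{\{b>v\}}|\,dv=|a-b|$.
\end{proof}

\noindent
We say that a rule \textit{follows $\theta$ at time $k$} if
\begin{equation}\label{follow}
\varphi_k=\frac2{1+\varepsilon_k},\qquad\varepsilon_k=\frac{1+\lfloor k\,\theta_k(k/M_{k-1})\rfloor}{k^2}.
\end{equation}
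This makes sense because $M_{k-1}$ is determined by $B_1,\dots,B_k$ and $\varphi_1,\dots,\varphi_{k-1}$. We use it only for $k\geq2$ so large that $\varepsilon_k<1$ for all digits. Then $\varphi_k$ is a rational number in $(1,2)$.

\begin{proposition}\label{real}
Let $\theta,\theta'$ be policies with $\delta(\theta),\delta(\theta')\leq\delta$, where $\delta>0$. There is $n_0$ with the following property. If $n\geq n_0$ and, during the times $k\in[\sqrt n,n]$, a rule follows $\theta$ up to some nonrandom time and $\theta'$ afterwards, then
$$\sup_{z>0}|P(M_n\leq n/z)-S(z)|\leq5\sqrt\delta .$$
\end{proposition}

\begin{proof}
Otherwise there is a sequence $n\to\infty$, with one such rule for each $n$, for which the inequality fails. We may assume that the switching time divided by $n$ converges to some $t_0\in[0,1]$. For the $n$-th rule put
$$S^{(n)}_t(z)=P(M_{\lfloor nt\rfloor}\leq n/z),\qquad S^{(n)}_t(0)=1.$$
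By \eqref{RU}, Lemma \ref{cyl}(iii) and a union bound, for $s<t$ and $z<z'$,
$$0\leq S^{(n)}_s(z)-S^{(n)}_t(z)\leq2z(t-s)+o(1),\qquad0\leq S^{(n)}_t(z)-S^{(n)}_t(z')\leq2t(z'-z)+o(1),$$
uniformly on compact sets. Along a subsequence, $S^{(n)}_t(z)$ therefore converges to a continuous function $S_t(z)$ which is $2t$-Lipschitz in $z$. By Corollary \ref{bounds}, $S_t(z)\leq e^{-tz}$. So for $t>0$ the variable $n/M_{\lfloor nt\rfloor}$ has a limit law with a density $g_t\leq2t$, which we choose jointly measurable.

Fix $z>0$ and $u\in(0,t_0)$, and let $k=\lfloor nu\rfloor+O(1)$. By \eqref{rec} and Corollary \ref{bounds}, with probability tending to $1$ we have $\Phi_{k-1}=\varphi_{k-1}$ and $M_{k-2}=M_k=M_{\lfloor nu\rfloor}$. By \eqref{follow} and Remark \ref{near2}, the bounded variable $np_k(n/z)=z+\kappa_k(z\wedge n\tau_k)$ then differs from
$$z+\Big(z\wedge\frac1u\,\theta_{k-1}\Big(\frac{un}{M_{\lfloor nu\rfloor}}\Big)\Big)$$
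by a term which tends to $0$ in probability. Hence the average of $E[np_k(n/z);M_k\leq n/z]$ over a period of consecutive values of $k$ tends to
$$\int_z^\infty g_u(y)\Big\{z+\frac1\ell\sum_{i=1}^\ell\Big(z\wedge\frac{\theta_i(uy)}u\Big)\Big\}dy=\int_z^\infty g_u(y)\int_0^z\lambda^\theta(uy,uv)\,dv\,dy .$$
For $u\in(t_0,1)$ the same holds with $\theta'$.

Now sum Theorem \ref{est}(iii), with $r=n/z$, over $ns<k\leq nt$, grouping the indices into blocks whose length is a common period of $\theta$ and $\theta'$. The error terms add up to $O(1/n)$. By bounded convergence we obtain \eqref{flow}, with $\mu_u(y,v)=\lambda^\theta(uy,uv)$ for $u\leq t_0$ and $\mu_u(y,v)=\lambda^{\theta'}(uy,uv)$ for $u>t_0$. So $(g_t)$ is a $\mu$-flow. A change of variables shows that the assumption of Lemma \ref{stab} holds for $(g_t)$ and the flow \eqref{target}. Thus $\sup_z|S_1(z)-S(z)|\leq4\sqrt\delta$. Since $S_1$ is continuous, $S_1^{(n)}\to S_1$ uniformly, and we have a contradiction.
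\end{proof}

\begin{theorem}\label{types}
Let $G$ be a nondegenerate distribution function. The following are equivalent:
\begin{enumerate}[(i)]
\item there are a rule and constants $a_n>0$, $b_n$ such that $a_n(M_n-b_n)\Rightarrow G$;
\item $G$ has the type of a member of $\G$.
\end{enumerate}
Moreover, for every $G\in\G$ there is a rule with rational values in $[1,2)$ such that $M_n/n\Rightarrow G$. The same statements hold with digit-free rules and $\G_0$ in place of rules and $\G$.
\end{theorem}

\begin{proof}
By Proposition \ref{nec}, it is enough to realize a given $G\in\G$. By Lemma \ref{pol}, choose policies $\theta^{(j)}$ with $\delta(\theta^{(j)})\leq j^{-2}$. Let $n_j$ be given by Proposition \ref{real} for $\theta^{(j)}$, $\theta^{(j+1)}$ and $\delta=j^{-2}$. Take integers $N_j\geq\max\{n_j,2\}$ with $N_{j+1}\geq N_j^2$, so large that $\theta^{(j)}$ can be followed from time $N_j$ on. Put $\varphi_k=1$ for $k<N_1$, and follow $\theta^{(j)}$ for $N_j\leq k<N_{j+1}$. If $N_{j+1}\leq n<N_{j+2}$, then $[\sqrt n,n]\subset[N_j,N_{j+2})$, and so
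$$\sup_{x>0}|P(M_n\leq nx)-G(x)|\leq5/j .$$
If $G\in\G_0$, the policies consist of constant functions and the rule is digit-free.
\end{proof}

\noindent
Although $G$ appears on both sides of \eqref{main}, the class $\G$ has a free parametrization.

\begin{proposition}\label{param}
For every Markov kernel from $(0,\infty)$ to $[0,\infty]$ there is exactly one $G\in\G$ which satisfies \eqref{main} with this kernel as the conditional law of $T$ given $W$.
\end{proposition}

\begin{proof}
The kernel determines $\lambda$, so uniqueness follows from \eqref{target} and Lemma \ref{stab} with $\delta=0$. For existence put $\bar\lambda(y,z)=z^{-1}\int_0^z\lambda(y,v)\,dv\in[1,2]$. For $K>0$, iteration gives a positive bounded solution of the Volterra equation
$$h(z)=1+\int_z^K\bar\lambda(y,z)h(y)\,dy,\qquad0<z<K.$$
With $H(z)=1+\int_z^Kh$ we have $H\leq h\leq2H$. So $H(z)\leq H(0)e^{-z}$ and $H(0)\geq e^K$. The functions $hI_{(0,K)}/H(0)$ are bounded by $2e^{-z}$, and their integrals tend to $1$ as $K\to\infty$. A subsequence converges weakly in $L^1$ to a probability density $f$. By the Volterra equation it also converges pointwise to $\int_z^\infty\bar\lambda(y,z)f(y)\,dy$. The two limits agree almost everywhere, which is \eqref{mainY}.
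\end{proof}

\begin{remark}
Every $G\in\G$ satisfies $e^{-2/x}\leq G(x)\leq e^{-1/x}$, and the two bounds correspond to $T=\infty$ and $T=0$. Equation \eqref{main} is linear in the law of $(W,T)$, so $\G$ is convex. In particular it contains all mixtures of the laws $e^{-c/x}$, $1\leq c\leq2$.

Mixtures do not exhaust it. Taking $T=\infty$ on $\{W<1\}$ and $T=0$ otherwise gives
$$G(x)=\frac{e^{2-2/x}}{2e-1}\quad(0<x\leq1),\qquad G(x)=\frac{2e^{1-1/x}-1}{2e-1}\quad(x\geq1).$$
Here $\log G(1/y)$ is strictly concave for $0<y<1$, whereas it is convex for the laws \eqref{free} and hence for all their mixtures.
\end{remark}

\section{Discussion}

The maximum is constrained by the bound $\rho_s<2$, which no rule can avoid. There is no such constraint on the minimum. For the model of \cite{GH24}, that paper states a three types theorem for $1/Z_n$, and conjectures that no nondegenerate limit exists when $a_n\to\infty$. Neither statement has an analogue for unrestricted series.

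\begin{theorem}\label{minima}
For every distribution function $G$ there is a rule with rational values in $[1,\frac32)$ such that
$$n^{3/2}\Big(\frac1{Z_n}-\frac32+\frac1n\Big)$$
converges almost surely to a random variable with law $G$.
\end{theorem}

\begin{proof}
Let $G^{-1}$ be the quantile function of $G$, so that $\xi=G^{-1}(\omega)$ has law $G$. The $k$-th partial sum $\omega_k\in(0,1)$ of \eqref{series} is determined by $B_1,\dots,B_k$ and $\varphi_1,\dots,\varphi_{k-1}$. Let $\xi_k$ be the point of $[-\sqrt k/2,\sqrt k/2]$ nearest to $G^{-1}(\omega_k)$. Put $\varphi_k=1$ for $k\leq3$. For $k\geq4$ let $\varphi_k$ be a rational number, chosen as a function of $B_1,\dots,B_k$, within $k^{-2}$ of
$$\frac32-\frac1k+\frac{\xi_k}{k^{3/2}} .$$
Then $1\leq\varphi_k<3/2$. Since $G^{-1}$ has at most countably many discontinuities, $\xi_k\to\xi$ almost surely.

We have $1/R_k\leq\varphi_k$, with equality when $B_{k+1}=1$. By Lemma \ref{cyl}(ii), $P(B_{k+1}=1\mid\F_{k-1})\geq\frac12\cdot\frac14$. Using every second index and the Borel--Cantelli lemma, we see that almost surely, for all large $n$, equality holds for some $k\in[n-n^{1/4},n]$. Hence $1/Z_n\geq\frac32-\frac1n+(\xi-o(1))n^{-3/2}$.

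Conversely, fix $\varepsilon>0$. For large $k$ we have $\varphi_k\leq\frac32-\frac1k+(\xi+\varepsilon)k^{-3/2}$, and the right hand side eventually increases to $3/2$. The finitely many remaining $\varphi_k$ are smaller than $3/2$. So $1/Z_n\leq\frac32-\frac1n+(\xi+\varepsilon)n^{-3/2}$ for large $n$.
\end{proof}

\begin{remark}
Rules of the form $\varphi_n(B_n)$ include the digit-free ones. By Theorem \ref{types}, their limit types include those of $\G_0$ and are among those of $\G$; we have not determined this intermediate class. Our results concern the series \eqref{series} under Lebesgue measure. We have not treated the additional parameters $F$ and $q_n$ of \cite{GH24}, nor alternating series and Oppenheim continued fractions, for which the incomplete cylinders have a different structure.
\end{remark}

\end{document}
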